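\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Tr{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}[2]{[\![#1,#2]\!]}

\title{Polynomial error propagation for a fully backward regression scheme,
and a lower bound for forward grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a regression scheme for nonlinear parabolic PDEs which generates its grid in a single backward sweep, with a working memory independent of the number of time steps. We assume that the linearized operators satisfy a Lyapunov condition and are bounded on the regression space. We also assume that this space contains an approximate solution whose weighted uniform residual, multiplied by the curvature of the nonlinearity, is below an inverse polynomial threshold. Then, with high probability, the scheme amplifies the residual and the time discretization error by a factor which is polynomial in the size of the basis, the horizon and the bound on the operators. The grid points are maximizers of Gaussian random elements of the regression space; for polynomials of degree at most two they are given by eigenvectors. We also exhibit stochastic control problems which this scheme solves with polynomially many evaluations of the running cost, while every method limited to a prescribed number of forward sweeps needs a number of evaluations exponential in a power of the dimension.
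\end{abstract}

\medskip\noindent{\bf 2020 AMS-classification}: 65C05; 65M15; 65Y20; 49L20; 93E20; 35K55.

\section{Introduction}

Regression schemes are a standard tool for Hamilton-Jacobi-Bellman (HJB) equations in high dimension. They compute the solution from the terminal time to the initial one, on a grid which is usually simulated beforehand in the opposite direction. Izydorczyk, Oudjane and Russo \cite{IOR} proposed to generate the grid backward as well, by reversing an Ornstein-Uhlenbeck process whose drift is fitted to the part of the solution already computed. They expected two benefits: the grid need not be stored, and its adaptation should limit the propagation of errors. The second one was supported by a heuristic argument and by simulations. This leaves two questions. Can one backward sweep prevent errors from growing exponentially? Can it achieve something that no forward grid can? We answer both positively, under the hypotheses described below, with a different way of generating the backward grid.

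We consider the possibly degenerate equation
\begin{equation}\label{PDE}
\left\{\begin{array}{l}
\partial_t v(t,x)+F\big(t,x,v(t,x),\nabla_x v(t,x),\nabla_x^2v(t,x)\big)=0,\quad (t,x)\in[0,T[\times\R^d,\\
v(T,\cdot)=g,
\end{array}\right.
\end{equation}
which includes the semilinear PDEs of \cite{IOR}, and a regression space $V$ of dimension $K$. Even when $V$ contains a very good approximation of $v(t,\cdot)$ for every $t$, two difficulties remain.
\begin{enumerate}
\item Regression does not preserve the maximum principle. The classical estimates \cite{GLW,GT} go through Gronwall's lemma, and their constants are exponential in the horizon and in the Lipschitz constant of the driver with respect to $\nabla_xv$. The bound for least squares value iteration in \cite{WAS} is also exponential in the horizon.
\item The usual remedy is to simulate the controlled dynamics again once a better control is known. It gives up the backward structure, since later times are visited repeatedly.
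\end{enumerate}
Iterations over the whole horizon are used for instance in \cite{BD,ET}. For Markov decision processes with a linear optimal action-value function, polynomial guarantees are known under a gap between actions \cite{DKWY} or under entropic regularization \cite{FMR}; both rely on new simulations of the later stages. Without such conditions there are exponential lower bounds \cite{WAS}, and Zanette \cite{Zan} separated exponentially adaptive designs from designs fixed in advance, for discounted problems. More recently, time reversal has been applied to backward SDEs in \cite{MT}, and \cite{BCM} moves the sampling locations so as to keep each projection stable. Mou \cite{Mou} obtains oracle inequalities for discounted, uniformly elliptic problems, in a norm weighted by the law of the data. The Monte-Carlo method of \cite{BDFJK} computes point values of semilinear heat equations at a cost polynomial in the dimension and the inverse accuracy; it needs no regression space, but the horizon and the Lipschitz constants are fixed. To our knowledge, no scheme working in one backward sweep on a general space $V$ was known to have polynomial error propagation.

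We keep from \cite{IOR} the idea of a Gaussian law whose covariance evolves backward and drives the grid. We place this law on $V$, where it describes the uncertainty about the solution. Its covariance follows a Riccati recursion and is always positive definite. To produce a grid point, we draw a function from this law and locate the maximum of its weighted modulus. At such a point the maximum principle holds for that function, and this stops the uncertainty from growing exponentially.

The main result is Theorem \ref{Main}. Suppose that the linearizations of $F$ admit a common Lyapunov function and are bounded on $V$ by $\ell/T$, in the associated weighted uniform norm. Suppose that $V$ contains an approximate solution with residual $\varepsilon$, time discretization included, and let $\kappa$ measure the curvature of $F$. With high probability the scheme recovers that approximate solution with error at most
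\[
C_*\varepsilon,\qquad C_*=O\big(K^2\sqrt{\ell}\,\log^{3/4}(2K\ell)\big),\qquad\text{provided that }\ \kappa C_*^2\varepsilon\le1 .
\]
For linear equations $\kappa=0$ and the last condition is void. Each time step uses polynomially many evaluations of the equation and maximizations of an element of $V$. These maximizations may be hard for a general $V$, but they are eigenvector computations for the quadratic polynomials used in the simulations of \cite{IOR}. For control problems and this basis, Corollary \ref{Control} gives a polynomial time method whose feedback loses at most $16\varepsilon$ in the weighted norm, under the same smallness condition.

The second result, Theorem \ref{Forward}, shows that the direction of the sweep matters. For large $m$ and $S\le e^{c_0m}$, where $c_0>0$ is an absolute constant, we construct control problems of dimension $(S+2)m^2$ which one backward sweep solves with a number of queries polynomial in $m$ and $S$. Every algorithm using at most $S$ forward sweeps, however adaptive, needs a number of queries exponential in $m$. Finally, Proposition \ref{Threshold} shows that some smallness condition on $\kappa\varepsilon$ is necessary for any algorithm with polynomially many queries.

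Several ingredients are classical. The update is a Kalman filter with unknown inputs \cite{Kit}, read deterministically as in \cite{BR}. Maximizing a posterior sample is Thompson's rule \cite{Tho}, and the size of the grid is bounded by the determinant argument of linear bandits \cite{DHK}. Lyapunov weights are used in approximate dynamic programming in \cite{dFVR}. The use of a second order remainder to absorb the nonlinearity is close to \cite{FMR}. The lower bounds combine the hidden spherical caps of \cite{Zan}, the geometric decay of \cite{WAS} and pointer chasing \cite{NW}. The central new step is Proposition \ref{Width}, which transfers the maximum principle to the Riccati recursion.

\section{Notations}

We write $\ii{p}{q}$ for the integers from $p$ to $q$, and $\ip{\cdot}{\cdot}$, $|\cdot|$ for the Euclidean scalar product and norm. The operator norm of a matrix is $|\cdot|_{\rm op}$, the identity is $I$, and symmetric matrices are ordered as quadratic forms. $\mathcal N(0,P)$ is the centered Gaussian law with covariance $P$. $\mathcal P_p$ is the space of polynomials on $\R^d$ of degree at most $p$. Given a number $n$ of time steps, we set $h:=1/n$ and $t_k:=kT/n$.

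We fix a positive weight $U\in\mathcal C^2(\R^d)$ and put, for any $\chi:\R^d\to\R$,
\[
\|\chi\|:=\sup_{x\in\R^d}\frac{|\chi(x)|}{U(x)} .
\]
The regression space $V\subset\mathcal C^2(\R^d)$ has dimension $K$ and its elements have finite norm. We choose \emph{base points} $x_1,\dots,x_K$ such that $\chi\mapsto(\chi(x_i)/U(x_i))_{i\le K}$ is a bijection from $V$ to $\R^K$, and we identify $V$ with $\R^K$ through it. Define $\varphi:\R^d\to\R^K$ by $\chi(x)/U(x)=\ip{\varphi(x)}{\chi}$, $\chi\in V$. The vectors $\varphi(x_i)$ form the canonical basis. We fix $\Lambda\ge\sup_x|\varphi(x)|\geq 1$, so that
\begin{equation}\label{norms}
\|\chi\|\le\Lambda|\chi|,\qquad|\chi|\le\sqrt K\,\|\chi\|,\qquad\chi\in V.
\end{equation}
One can always have $\Lambda=2\sqrt K$. Indeed, take a basis $(\chi_j)$ of $V$ and points for which $|\det(\chi_j(x_i)/U(x_i))|$ is at least half its supremum. By Cramer's rule all coordinates of $\varphi$ are then bounded by $2$; this is a barycentric spanner \cite{AK}. The base points depend only on $V$ and $U$.

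For a covariance matrix $P$ on $\R^K$ we set $\omega(P):=\E\|G\|$, where $G\sim\mathcal N(0,P)$.

\section{A fully backward scheme for nonlinear PDEs}

\subsection{Framework}

We write $F_t[\psi](x):=F(t,x,\psi(x),\nabla\psi(x),\nabla^2\psi(x))$. For each $t\in[0,T]$ and $\psi\in V$ we are given an operator
\[
L_t^\psi\chi=c^\psi_t\,\chi+\ip{b^\psi_t}{\nabla\chi}+\tfrac12\Tr\big(\Sigma^\psi_t\,\nabla^2\chi\big),
\]
whose coefficients are functions of $x$, with $\Sigma_t^\psi\ge0$. When $F$ is differentiable in its last three arguments, the natural choice is the linearization of $F_t$ at $\psi$. An \emph{evaluation of the equation} at $(t,x)$ returns $F_t[\psi](x)$ and the coefficients of $L_t^\psi$ at $x$, for one $\psi$.

\begin{ass}\label{A1}
There is $\ell\ge1$ such that, for all $t\in[0,T]$ and $\psi,\chi\in V$,
\[
T\,L_t^\psi U\le U,\qquad T\,\|L_t^\psi\chi\|\le\ell\,\|\chi\| .
\]
\end{ass}

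\begin{ass}\label{A2}
We have access to a Borel map $x^*:V\to\R^d$ such that $|\ip{\varphi(x^*(\chi))}{\chi}|=\|\chi\|$ for Lebesgue almost every $\chi\in V$.
\end{ass}

Assumption \ref{A2} does not involve the equation. Note also that $V$ is not required to be stable, even approximately, under $F_t$ or $L_t^\psi$. Its quality is measured along a single curve.

\begin{defi}\label{Approx}
A function $w\in\mathcal C^1([0,T];V)$ is a \emph{$(\rho,\kappa,\mu)$-approximate solution} of \eqref{PDE} if, for all $s,t\in[0,T]$ and $\psi\in V$,
\begin{align}
&\|w(T)-g\|\le\rho,\qquad T\,\|\partial_tw(t)+F_t[w(t)]\|\le\rho,\label{res}\\
&T\,\|F_t[w(t)]-F_t[\psi]-L_t^\psi(w(t)-\psi)\|\le\kappa\,\|w(t)-\psi\|^2,\label{curv}\\
&\|w(s)-w(t)\|+T\,\|\partial_tw(s)-\partial_tw(t)\|\le\mu\,|s-t|/T.\label{reg}
\end{align}
\end{defi}

\subsection{The algorithm}

Fix a failure probability $\beta\in]0,1[$ and set
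\begin{equation}\label{param}
N:=K\lceil40\log_2(2K\ell\Lambda)\rceil,\qquad
\Gamma:=\ell\Lambda\sqrt N,\qquad
\tau:=\lceil16\Gamma^2\log(nN/\beta)\rceil .
\end{equation}
From now on we suppose that
\begin{equation}\label{CFL}
n\ge6\ell\Gamma .
\end{equation}
The scheme computes $v_k\in V$ and a positive definite matrix $P_k$, for $k=n,\dots,0$. Once $v_{k+1}$ is known, define $y_k(x)\in\R$, $\lambda_k(x)\in\R^K$ and $\nu_k(x)\in\R^{2K}$ by
\[
y_k(x):=\frac{T\,F_{t_{k+1}}[v_{k+1}](x)}{U(x)},\qquad
\ip{\lambda_k(x)}{\chi}:=\frac{T\,L_{t_{k+1}}^{v_{k+1}}\chi(x)}{U(x)},\qquad
\nu_k(x):=\begin{pmatrix}\varphi(x)\\ \lambda_k(x)\end{pmatrix}.
\]
These quantities cost one evaluation of the equation at $(t_{k+1},x)$.

\begin{algorithm}[ht]
\caption{Fully backward regression on a grid of random maximizers}\label{algo}
\textbf{Initialization.} Set $v_n=(g(x_i)/U(x_i))_{i\le K}$ and $P_n=I$.\\
\textbf{For $k=n-1,\dots,0$ do}
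\begin{enumerate}
\item Set $\mathcal X=\{x_1,\dots,x_K\}$.
\item Let $\Phi$ and $\Psi$ be the matrices with rows $\varphi(x)^\top$ and $\lambda_k(x)^\top$, $x\in\mathcal X$. Compute
\begin{gather*}
\Phi^+=(\Phi^\top\Phi)^{-1}\Phi^\top,\qquad B=\Phi^+\Psi,\qquad D=\Psi-\Phi B,\qquad M=I+hB,\\
\widetilde P=(P_{k+1}^{-1}+hD^\top D)^{-1},\qquad P_k=M\widetilde PM^\top+hI,\qquad
\Xi=\frac{I}{2N\ell^2}+\sum_{x\in\mathcal X}\nu_k(x)\nu_k(x)^\top .
\end{gather*}
Call a point $x$ \emph{new} if $\nu_k(x)^\top\Xi^{-1}\nu_k(x)>1$.
\item Draw up to $\tau$ independent vectors $G\sim\mathcal N(0,P_k)$, one at a time. As soon as some $x^*(G)$ is new, add it to $\mathcal X$ and return to Step 2.
\item If none of the $\tau$ points is new, put $y=(y_k(x))_{x\in\mathcal X}$ and
\[
v_k=v_{k+1}+h\,\Phi^+y-h\,M\widetilde PD^\top y .
\]
Output $v_k$ and keep only $(v_k,P_k)$.
\end{enumerate}
\end{algorithm}

The first two terms in Step 4 form an ordinary explicit regression step. The third one uses the regression residual to correct the error inherited from later times.

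\subsection{A backward Riccati recursion}

Assumptions \ref{A1} and \ref{A2} are in force in this subsection. By Lemma \ref{Size} in the Appendix, $\mathcal X$ always has fewer than $N$ points, so the algorithm terminates. Below, the matrices $\Phi,\Psi,B,D,M,\widetilde P,\Xi$ of step $k$ are those of its final grid.

The matrix $\Pi:=\Phi\Phi^+$ is the orthogonal projection on the range of $\Phi$, and $D=(I-\Pi)\Psi$. Since $\mathcal X$ contains the base points, $|\Phi\chi|\ge|\chi|$, hence $|\Phi^+\xi|\le|\Pi\xi|$ for every $\xi$. Assumption \ref{A1} and \eqref{norms} then give, for $\chi\in V$,
\begin{equation}\label{bounds}
|\ip{\lambda_k(x)}{\chi}|\le\ell\|\chi\|\le\ell\Lambda|\chi|,\qquad
\max(|B\chi|,|D\chi|)\le\ell\sqrt N\,\|\chi\|\le\Gamma|\chi| .
\end{equation}
We set $\iota_k:=\Tr(D\widetilde PD^\top)$. The first lemma bounds the sum of these numbers without using any upper bound on the covariances.

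\begin{lem}\label{Riccati}
We have $P_k\ge(3\Gamma)^{-1}I$ for all $k$, and $h\sum_{k=0}^{n-1}\iota_k\le10K\Gamma$.
\end{lem}

\begin{proof}
Put $p:=(3\Gamma)^{-1}$ and note that $h\Gamma\le1/6$. Clearly $P_n\ge pI$. If $P_{k+1}\ge pI$, then \eqref{bounds} gives $\widetilde P\ge p(1-hp\Gamma^2)I$ and $MM^\top\ge(1-2h\Gamma)I$. Therefore
\[
P_k\ge\big(p-2hp\Gamma-hp^2\Gamma^2+h\big)I=\big(p+\tfrac29h\big)I,
\]
which proves the first claim. Applying $1-s\le-\log s$ to the eigenvalues of $P_{k+1}^{-1/2}\widetilde PP_{k+1}^{-1/2}$, we get
\[
h\iota_k=\Tr(I-\widetilde PP_{k+1}^{-1})\le\log\det P_{k+1}-\log\det\widetilde P .
\]
By the first claim, $M\widetilde PM^\top=P_k-hI\ge(1-3h\Gamma)P_k$, so that
\[
\log\det P_k\le\log\det\widetilde P+2K\log(1+h\Gamma)-K\log(1-3h\Gamma)\le\log\det\widetilde P+8hK\Gamma .
\]
Adding these two inequalities and summing over $k$ yields $h\sum_k\iota_k\le K\log(3\Gamma)+8K\Gamma\le10K\Gamma$.
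\end{proof}

Let $\Omega_0$ be the event that, for every $k$, the final grid of step $k$ satisfies
\begin{equation}\label{good}
\mathcal N(0,P_k)\big(\{\chi:\ x^*(\chi)\text{ is new}\}\big)\le\frac1{16\Gamma^2}.
\end{equation}
Conditionally on the past, a grid violating \eqref{good} passes Step 3 with probability at most $e^{-\tau/(16\Gamma^2)}\le\beta/(nN)$. Step 3 is entered at most $nN$ times. Hence $\mathbb P(\Omega_0)\ge1-\beta$.

\begin{prop}\label{Width}
On $\Omega_0$, we have $\omega(P_k)\le430\,\Lambda\sqrt{K\Gamma}$ for all $k\in\ii0n$.
\end{prop}

\begin{proof}
We fix an outcome in $\Omega_0$ and $k<n$, and write $\omega_k:=\omega(P_k)$. Expectations in this proof refer only to two auxiliary independent vectors $\widetilde G\sim\mathcal N(0,\widetilde P)$ and $Z\sim\mathcal N(0,I)$. Set
\[
G:=\widetilde G+hB\widetilde G+\sqrt h\,Z\sim\mathcal N(0,P_k),\qquad X:=x^*(G),\qquad \varsigma:=\mathrm{sign}\ip{\varphi(X)}{G},
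\]
and $\eta(x):=\lambda_k(x)-B^\top\varphi(x)$. Since $G$ has a density, Assumption \ref{A2} gives almost surely
\begin{equation}\label{split}
\|G\|=\varsigma\ip{\varphi(X)}{\widetilde G}+h\,\varsigma\ip{\lambda_k(X)}{\widetilde G}-h\,\varsigma\ip{\eta(X)}{\widetilde G}+\sqrt h\,\varsigma\ip{\varphi(X)}{Z}.
\end{equation}
We bound the expectations of the four terms.
\begin{enumerate}
\item As $\widetilde P\le P_{k+1}$, Lemma \ref{Gauss} gives $\E\,\varsigma\ip{\varphi(X)}{\widetilde G}\le\E\|\widetilde G\|\le\omega_{k+1}$.

\item The function $\|G\|U-\varsigma G$ is nonnegative and vanishes at $X$. At this point its gradient is zero and its Hessian is nonnegative, so its image by $L_{t_{k+1}}^{v_{k+1}}$ is nonnegative there. With Assumption \ref{A1} this gives
\[
\varsigma\ip{\lambda_k(X)}{G}\le\|G\| .
\]
Using \eqref{bounds}, and then $h\ell^2\le h\ell\Gamma\le1$, we obtain
\begin{align*}
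\E\,\varsigma\ip{\lambda_k(X)}{\widetilde G}
&\le\omega_k+\ell\Lambda\,\E|hB\widetilde G+\sqrt hZ|\\
&\le\omega_k+h\ell\Gamma\,\omega_{k+1}+\ell\Lambda\sqrt{hK}
\ \le\ \omega_k+\omega_{k+1}+\Lambda\sqrt K .
\end{align*}

\item For $\chi\in V$ let $z:=(-B\chi,\chi)\in\R^{2K}$. Then $\ip{\nu_k(x)}{z}=\ip{\eta(x)}{\chi}$, and for $x\in\mathcal X$ these numbers are the coordinates of $D\chi$. If $x$ is not new, the Cauchy-Schwarz inequality, \eqref{norms} and \eqref{bounds} give
\[
\ip{\eta(x)}{\chi}^2\le z^\top\Xi z=|D\chi|^2+\frac{|B\chi|^2+|\chi|^2}{2N\ell^2}\le|D\chi|^2+\|\chi\|^2 .
\]
For an arbitrary $x$ we have $|\ip{\eta(x)}{\chi}|\le\ell\|\chi\|+\Lambda|B\chi|\le2\Gamma\|\chi\|$. By \eqref{good}, the Cauchy-Schwarz inequality and Lemma \ref{Gauss},
\[
\E|\ip{\eta(X)}{\widetilde G}|\le\E|D\widetilde G|+\E\|\widetilde G\|+\frac{2\Gamma}{4\Gamma}\big(\E\|\widetilde G\|^2\big)^{1/2}\le\sqrt{\iota_k}+2\omega_{k+1}.
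\]

\item The vector $\varsigma\varphi(X)$ is a function of $G$, and $\E(Z\,|\,G)=\sqrt h\,P_k^{-1}G$. By Lemma \ref{Riccati},
\[
\sqrt h\,\E\,\varsigma\ip{\varphi(X)}{Z}\le h\Lambda\,\E|P_k^{-1}G|\le h\Lambda\big(\Tr P_k^{-1}\big)^{1/2}\le h\Lambda\sqrt{3K\Gamma}.
\]
\end{enumerate}
Taking the expectation in \eqref{split}, we arrive at
\[
(1-h)\,\omega_k\le(1+3h)\,\omega_{k+1}+h\big(\sqrt{\iota_k}+3\Lambda\sqrt{K\Gamma}\big).
\]
Since $n\ge6$, we have $\big(\frac{1+3h}{1-h}\big)^n\le e^3(6/5)^6\le60$. Moreover $\omega_n\le\Lambda\sqrt K$ by \eqref{norms}, and $h\sum_k\sqrt{\iota_k}\le\sqrt{10K\Gamma}$ by Lemma \ref{Riccati}. Iterating gives $\omega_k\le60(4+\sqrt{10})\Lambda\sqrt{K\Gamma}\le430\Lambda\sqrt{K\Gamma}$.
\end{proof}

\subsection{The error estimate}

We can now state the main result. We set
\begin{equation}\label{Cstar}
C_*:=1250\,\Lambda\sqrt{KN\Gamma}.
\end{equation}
For $\Lambda=2\sqrt K$ this is $O(K^2\sqrt\ell\log^{3/4}(2K\ell))$. No attempt is made to optimize it.

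\begin{thm}\label{Main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $n\ge6\ell\Gamma$.
\begin{enumerate}
\item Algorithm \ref{algo} evaluates the equation at nonincreasing times. Each time step uses at most $N\tau$ evaluations and $N\tau$ calls to $x^*$. Apart from the workspace of one such evaluation or call, it stores $O(NK)$ real numbers.
\item With probability at least $1-\beta$, the following holds. For every $(\rho,\kappa,\mu)$-approximate solution $w$ such that $\varepsilon:=\rho+\mu/n$ satisfies
\begin{equation}\label{small}
\kappa\,C_*^2\,\varepsilon\le1,
\end{equation}
we have
\begin{equation}\label{error}
\max_{0\le k\le n}\|v_k-w(t_k)\|\le C_*\,\varepsilon .
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}
\item The algorithm does not need to know $\rho$, $\kappa$ or $\mu$. No lower bound on $\Sigma_t^\psi$ and no convexity of $F$ is used.
\item The distance from $w$ to a solution of \eqref{PDE} is a matter of comparison. Suppose that $F$ is $\mathcal C^1$ in its last three arguments and that its linearization $L$ at every $\mathcal C^2$ function satisfies $TLU\le U$. The function $\gamma(t):=\rho(2e^{1-t/T}-1)$ solves $T\gamma'=-\gamma-\rho$, $\gamma(T)=\rho$. By \eqref{res}, $w+\gamma U$ is then a classical supersolution and $w-\gamma U$ a classical subsolution. Any solution $v$ which obeys the comparison principle with these two functions thus satisfies $\|v_k-v(t_k,\cdot)\|\le(C_*+5)\varepsilon$ whenever \eqref{error} holds. For control problems we argue directly in Section \ref{SControl}.
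\end{enumerate}
\end{rem}

\begin{proof}[Proof (of Theorem \ref{Main})]
Item 1 follows from Lemma \ref{Size}. For item 2 we work on $\Omega_0$ and set
\[
\Delta_k:=v_k-w(t_k),\qquad\mathcal E_k:=\Delta_k^\top P_k^{-1}\Delta_k .
\]
\begin{enumerate}
\item Fix $k<n$ and let $\theta:=n(w(t_k)-w(t_{k+1}))\in V$. By \eqref{res} and \eqref{reg}, $\|\theta-TF_{t_{k+1}}[w(t_{k+1})]\|\le\varepsilon$. Applying \eqref{curv} with $\psi=v_{k+1}$, we find that the vector $y$ of Step 4 is
\[
y=\Phi\theta+\Psi\Delta_{k+1}+\xi,\qquad\text{with}\quad|\xi|^2\le N\big(\varepsilon+\kappa\|\Delta_{k+1}\|^2\big)^2 .
\]
We have $D^\top\Phi=0$ and $D^\top\Psi=D^\top D$. Since $I-h\widetilde PD^\top D=\widetilde PP_{k+1}^{-1}$, Step 4 gives
\[
\Delta_k=M\widetilde P\big(P_{k+1}^{-1}\Delta_{k+1}-hD^\top\xi\big)+h\Phi^+\xi .
\]

\item As $D^\top\xi=D^\top(I-\Pi)\xi$, this reads $\Delta_k=Cz$, where
\[
C:=\Big(M\widetilde PP_{k+1}^{-1/2}\ \Big|\ \sqrt h\,M\widetilde PD^\top\ \Big|\ \sqrt h\,I\Big),\qquad
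z:=\begin{pmatrix}P_{k+1}^{-1/2}\Delta_{k+1}\\-\sqrt h\,(I-\Pi)\xi\\ \sqrt h\,\Phi^+\xi\end{pmatrix}.
\]
The definition of $\widetilde P$ shows that $CC^\top=P_k$. Thus $C^\top P_k^{-1}C$ is an orthogonal projection, and $\mathcal E_k\le|z|^2$. Recalling that $|\Phi^+\xi|\le|\Pi\xi|$, we get
\begin{equation}\label{energy}
\mathcal E_k\le\mathcal E_{k+1}+h|\xi|^2\le\mathcal E_{k+1}+hN\big(\varepsilon+\kappa\|\Delta_{k+1}\|^2\big)^2 .
\end{equation}

\item If $\mathcal E_k\le5N\varepsilon^2$, then Lemma \ref{Gauss} and Proposition \ref{Width} give
\begin{equation}\label{convert}
\|\Delta_k\|\le\sqrt{\mathcal E_k}\,\sup_x|P_k^{1/2}\varphi(x)|\le430\sqrt{5\pi/2}\,\Lambda\sqrt{KN\Gamma}\,\varepsilon\le C_*\varepsilon .
\end{equation}
We show by backward induction that $\mathcal E_k\le K\varepsilon^2+4(n-k)hN\varepsilon^2$, which is at most $5N\varepsilon^2$. For $k=n$ this follows from \eqref{res}. If it holds at $k+1$, then \eqref{convert} and \eqref{small} give $\kappa\|\Delta_{k+1}\|^2\le\varepsilon$, and \eqref{energy} gives it at $k$. Hence \eqref{convert} holds for all $k$.\qedhere
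\end{enumerate}
\end{proof}

\section{Application to stochastic control problems}\label{SControl}

We take the control problem of \cite[Section 4]{IOR}. The controls $\alpha$ are progressively measurable with values in a compact subset $A$ of a Euclidean space, $W$ is a $d$-dimensional Brownian motion, and
\[
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s)\,dW_s,\quad X_t=x,\qquad
J(t,x,\alpha):=\E\Big(g(X_T)+\int_t^Tf(s,X_s,\alpha_s)\,ds\Big).
\]
The functions $b,\sigma,f,g$ are continuous, $\sigma(s)$ is invertible, $b$ is Lipschitz in $x$ uniformly in $(s,a)$, and $f,g$ have polynomial growth. The value function is $v(t,x):=\inf_\alpha J(t,x,\alpha)$. We put $\Sigma:=\sigma\sigma^\top$ and
\[
H(t,x,z):=\min_{a\in A}\big\{f(t,x,a)+\ip{b(t,x,a)}{z}\big\},
\]
and we fix a Borel minimizer $a^*(t,x,z)$. The HJB equation is \eqref{PDE} with $F_t[\psi]=H(t,\cdot,\nabla\psi)+\frac12\Tr(\Sigma(t)\nabla^2\psi)$. We choose
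\[
L_t^\psi\chi(x):=\ip{b(t,x,a^*(t,x,\nabla\psi(x)))}{\nabla\chi(x)}+\tfrac12\Tr\big(\Sigma(t)\nabla^2\chi(x)\big).
\]

\begin{ass}\label{A3}
There are $R>0$ and $L_0\ge1$ such that, for all $(t,x,a)$,
\[
T\big(2\ip{b(t,x,a)}{x}+\Tr\,\Sigma(t)\big)\le R^2+|x|^2,\qquad T\,|b(t,x,a)|\le L_0(R+|x|).
\]
\end{ass}

If $\ip{b(t,x,a)}{x}\le b_0|x|$, the first inequality holds with $R^2=b_0^2T^2+T\sup_t\Tr\,\Sigma(t)$. In the rest of the paper
\[
U(x):=1+|x|^2/R^2,\qquad V=\mathcal P_1\ \text{ or }\ V=\mathcal P_2 .
\]

\begin{lem}\label{Poly}
Under Assumption \ref{A3}, Assumption \ref{A1} holds with $\ell=4L_0$. One can take $\Lambda=4(d+1)$, and Assumption \ref{A2} holds with a map $x^*$ computed by diagonalizing a symmetric matrix of order $d+1$. Moreover
\begin{equation}\label{grad}
|\nabla\chi(x)|\le2\|\chi\|\sqrt{U(x)}/R,\qquad\chi\in V .
\end{equation}
\end{lem}

\begin{proof}
Write $\chi(x)=\bar z^\top Y\bar z$, with $\bar z=(1,x/R)$ and $Y$ symmetric. Since $U(x)=|\bar z|^2$, the function $\chi/U$ is a Rayleigh quotient and $\|\chi\|=|Y|_{\rm op}$. This gives \eqref{grad} and $|\nabla^2\chi|_{\rm op}\le2\|\chi\|/R^2$. The first inequality of Assumption \ref{A3} gives $TL_t^\psi U\le U$ and, at $x=0$, $T\,\Tr\,\Sigma\le R^2$. The second one then yields $T|L_t^\psi\chi|\le(2\sqrt2L_0U+1)\|\chi\|\le4L_0U\|\chi\|$.

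Take an eigenvector of $Y$ whose eigenvalue has maximal modulus. If its first coordinate is nonzero, we rescale it as $(1,x/R)$ and set $x^*(\chi):=x$. For $\chi\in\mathcal P_1\setminus\{0\}$ this is always the case, since the quadratic form vanishes on vectors with zero first coordinate. For $\mathcal P_2$, let $e_0=(1,0,\dots,0)$. If some eigenvector is orthogonal to $e_0$, then $\det(e_0,Ye_0,\dots,Y^de_0)=0$. This determinant is a nonzero polynomial in $Y$, so the exceptional set is negligible.

Let $(e_i)$ be the canonical basis of $\R^d$. As base points we take $0$ and $Re_i$ for $\mathcal P_1$, and $0$, $\pm Re_i$, $R(e_i+e_j)$, $i<j$, for $\mathcal P_2$. Denote the corresponding coordinates of $\chi$ by $\chi_0,\chi_i^\pm,\chi_{ij}$. For $\mathcal P_2$,
\[
Y_{00}=\chi_0,\quad2Y_{0i}=\chi_i^+-\chi_i^-,\quad Y_{ii}=\chi_i^++\chi_i^--\chi_0,\quad2Y_{ij}=3\chi_{ij}-2\chi_i^+-2\chi_j^++\chi_0 .
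\]
For $\mathcal P_1$, $Y_{00}=\chi_0$ and $2Y_{0i}=2\chi_i^+-\chi_0$. In both cases the entries of $Y$ are bounded by $4|\chi|$, so $\|\chi\|\le4(d+1)|\chi|$.
\end{proof}

Condition \eqref{curv} has a simple meaning here. For $a=a^*(t,x,\nabla\psi(x))$, the function inside its left-hand norm equals $-\mathcal R$ at $x$, where
\[
\mathcal R:=f(t,x,a)+\ip{b(t,x,a)}{\nabla w(t,x)}-H(t,x,\nabla w(t,x))
\]
is the loss incurred by playing $a$. If $a'$ is a minimizer for $\nabla w(t,x)$, the optimality of $a$ for $\nabla\psi(x)$ gives
\begin{equation}\label{loss}
0\le\mathcal R\le\ip{b(t,x,a)-b(t,x,a')}{\nabla w(t,x)-\nabla\psi(x)} .
\end{equation}

\begin{rem}\label{Smooth}
Suppose that $z\mapsto b(t,x,a^*(t,x,z))$ is Lipschitz with constant $L_1$, for all $(t,x)$. By \eqref{grad} and \eqref{loss}, every $w$ satisfies \eqref{curv} with $\kappa=4L_1T/R^2$. This covers a convex set $A$, a drift affine in $a$ with a bounded coefficient, and a running cost uniformly strongly convex in $a$. The thermostatic load model of \cite[Section 6]{IOR} has this structure and satisfies Assumption \ref{A3}. We do not claim that its numerical parameters satisfy \eqref{small}.
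\end{rem}

From the output of the algorithm we define the feedback
\[
\hat\alpha(s,x):=a^*(s,x,\nabla v_{k+1}(x)),\qquad s\in[t_k,t_{k+1}[ .
\]
The closed loop drift is Borel with linear growth and the noise is additive and nondegenerate. The closed loop equation therefore has a unique strong solution, by \cite{Ver} and localization. We write $J(t,x,\hat\alpha)$ for its cost, the output of the algorithm being held fixed.

\begin{corro}\label{Control}
Let Assumption \ref{A3} hold, let $V=\mathcal P_1$ or $\mathcal P_2$, take $\ell,\Lambda$ as in Lemma \ref{Poly}, and let $n\ge6\ell\Gamma$. Suppose that the HJB equation has a $(\rho,\kappa,\mu)$-approximate solution and that $\varepsilon=\rho+\mu/n$ satisfies \eqref{small}. Then, with probability at least $1-\beta$, for all $k$ and $x$,
\[
\|v_k-v(t_k,\cdot)\|\le2C_*\varepsilon,\qquad J(0,x,\hat\alpha)-v(0,x)\le16\,\varepsilon\,U(x).
\]
Here $C_*=O(d^4\sqrt{L_0}\log^{3/4}(2dL_0))$. The number of arithmetic operations, Gaussian draws, diagonalizations and evaluations of $g,\sigma,H,a^*,b$ is at most $n$ times a polynomial in $d$, $L_0$ and $\log(n/\beta)$.
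\end{corro}

\begin{proof}
The last two claims follow from \eqref{param}, \eqref{Cstar}, Lemma \ref{Poly} and $K=O(d^2)$. Let $w$ be the approximate solution and put
\begin{equation}\label{Qdef}
\mathcal Q(s,x,a):=\partial_sw+\ip{b(s,x,a)}{\nabla w}+\tfrac12\Tr(\Sigma(s)\nabla^2w)+f(s,x,a).
\end{equation}
Under any control, $\sup_s|X_s|$ has all its moments. It\^o's formula gives $\E\,U(X_s)\le e^{(s-t)/T}U(x)$ and
\begin{equation}\label{Ito}
J(t,x,\alpha)-w(t,x)=\E\Big(g(X_T)-w(T,X_T)+\int_t^T\mathcal Q(s,X_s,\alpha_s)\,ds\Big).
\end{equation}
By \eqref{res}, $T\mathcal Q\ge-\rho U$. Hence $v\ge w-(2e-1)\varepsilon U$.

Suppose now that \eqref{error} holds. For $s\in[t_k,t_{k+1}[$ we have $\|w(s)-v_{k+1}\|\le C_*\varepsilon+\mu/n\le2C_*\varepsilon$. By \eqref{res}, \eqref{curv} and \eqref{small},
\[
T\mathcal Q(s,x,\hat\alpha(s,x))\le(\rho+4\kappa C_*^2\varepsilon^2)\,U(x)\le5\varepsilon U(x).
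\]
So \eqref{Ito} gives $v\le J(\cdot,\cdot,\hat\alpha)\le w+(6e-5)\varepsilon U$. Both estimates follow, since $8e-6<16\le C_*$.
\end{proof}

\section{Forward grids versus backward grids}

\subsection{Model description}

We consider families of control problems which differ only by their running cost $f$. An algorithm knows the family, and in particular $b$, $\sigma$ and $g$. A \emph{query} at $(t,x)$ reveals the whole function $f(t,x,\cdot)$, hence $H(t,x,\cdot)$ and its minimizers. The algorithm may be randomized, may choose each query from the previous answers, and has unlimited computing power. It uses \emph{at most $S$ forward sweeps} if its sequence of query times decreases at most $S-1$ times; each decrease starts a new sweep.

A scheme which simulates a grid from $0$ to $T$, in any adaptive way, and then performs backward regressions on the stored points uses one forward sweep. Repeating this $S$ times with updated drifts uses $S$ sweeps.

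Let $m$ be large and $S\ge1$. Lemma \ref{Code} provides unit vectors $u_1,\dots,u_{M_0}\in\R^m$ which are almost orthogonal, with $M_0$ exponential in $m$. The state is a list $x=(x^0,\dots,x^{S+1})$ of $m\times m$ matrices, with the Frobenius scalar product. We take
\[
d=(S+2)m^2,\qquad T=(S+1)m,\qquad\sigma=I,\qquad A=\ii1{M_0}^2,\qquad g(x)=-u_1^\top x^0u_1 .
\]
For $i\in\ii1{S+1}$ let $I_i:=[T-im,T-(i-1)m]$; these intervals are numbered backward in time. The function $\zeta(t):=1-\cos2\pi t$ vanishes at their endpoints.

On $I_i$ only the blocks $i-1$ and $i$ are controlled. We write $z=(x^{i-1},x^i)$, seen as a vector of $\R^d$ whose other blocks are zero. For an action $a=(c',c)$ define
\[
q_a:=(u_{c'}u_c^\top,0),\qquad\pi_cz:=(0,u_cu_c^\top x^i),\qquad|z|_c^2:=|x^{i-1}u_c|^2+|(x^i)^\top u_c|^2,
\]
\begin{equation}\label{cut}
\vartheta_c(z):=\min\big\{1,\,(20|z|_c/|z|-1)_+\big\},\qquad\vartheta_c(0):=0,
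\end{equation}
\[
B_a(z):=(1-\vartheta_c(z))\Big(|z|\,q_a+\tfrac18(2\pi_cz-z)\Big).
\]
We call $\{\vartheta_c>0\}$ the \emph{cap} of $c$. By Lemma \ref{Code}, a point belongs to fewer than $800$ caps. For $t\in I_i$, the drift and a reference cost are
\[
b(t,x,a):=\zeta(t)B_a(z),\qquad f^0(t,x,a):=\zeta(t)\big(\ip{B_a(z)}{q_a}+\vartheta_c(z)|z|\big).
\]

A problem of the family is indexed by \emph{keys} $j_2,\dots,j_{S+2}\in\ii1{M_0}$, and we set $j_0=j_1=1$. Let
\[
r_0:=1,\qquad r_i(t):=\exp\Big(-\frac18\int_{I_i\cap[0,t]}\zeta\Big),\qquad
w(t,x):=-\sum_{i=0}^{S+1}r_i(t)\,u_{j_i}^\top x^iu_{j_{i+1}} .
\]
For $i\ge1$, $r_i$ equals $1$ before $I_i$ and $e^{-m/8}$ after it. On $I_i$ put $a_i:=(j_{i-1},j_i)$ and $q':=(0,u_{j_i}u_{j_{i+1}}^\top)$. The running cost is $f(t,x,a):=f^0(t,x,a)$ for $a\ne a_i$, and
\[
f(t,x,a_i):=\zeta(t)\Big(\ip{B_{a_i}(z)}{q_{a_i}}+r_i(t)\ip{B_{a_i}(z)-z/8}{q'}\Big).
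\]
The task is to compute $v(0,\bar x)$, where the only nonzero entry of $\bar x$ is $(\bar x^{S+1})_{11}=m$.

\begin{lem}\label{Family}
\begin{enumerate}
\item On $I_i$, $f$ depends only on $j_{i-1},j_i,j_{i+1}$, and $f=f^0$ outside the cap of $j_i$.
\item The hypotheses of Section \ref{SControl} hold, including Assumption \ref{A3} with $R^2=dT$ and $L_0=3T$.
\item For $V=\mathcal P_1$, $w$ is a $(\rho,54,T^2R)$-approximate solution, with $\rho=\frac12R\sqrt{S+1}\,e^{-m/8}$.
\item $|v(0,\bar x)-w(0,\bar x)|\le2e\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
\begin{enumerate}
\item We have $\ip{q_{a_i}}{q'}=0$ and $\pi_{j_i}q'=q'$. Hence $\ip{B_{a_i}(z)}{q'}=\ip z{q'}/8$ when $\vartheta_{j_i}(z)=0$.

\item The map $B_a$ is positively homogeneous of degree one and Lipschitz on the unit sphere, hence Lipschitz. The factor $\zeta$ makes $b$ and $f$ continuous. Since $2\pi_c-I$ is an isometry, $|B_a(z)|\le\frac98|z|$. Where $B_a(z)\ne0$ we have $|z|_c\le|z|/10$. As $|\ip{q_a}z|$ and $|\pi_cz|$ are at most $|z|_c$, we get
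\[
\ip{B_a(z)}{z}\le(1-\vartheta_c(z))\,|z|^2\Big(\frac1{10}+\frac18\Big(\frac1{50}-1\Big)\Big)\le0 .
\]

\item On $I_i$ we have $\partial_tw=\frac18\zeta r_i\ip{q'}z$, the gradient of $w$ in $z$ is $-q_{a_i}-r_iq'$, and $\nabla^2w=0$. With the notation \eqref{Qdef}, $\mathcal Q(t,x,a_i)=0$. For $a=(c',c)\ne a_i$ we have $|\ip{q_a}{q_{a_i}}|\le\frac1{800}$ and $\ip{q_a}{q'}=0$, so
\begin{align*}
\mathcal Q(t,x,a)&=\zeta\Big(\tfrac18r_i\ip{q'}z+\ip{B_a(z)}{q_a-q_{a_i}-r_iq'}+\vartheta_c|z|\Big)\\
&\ge\zeta|z|\Big(-\tfrac18+(1-\vartheta_c)\big(1-\tfrac1{800}-\tfrac38\big)+\vartheta_c\Big)\ \ge\ \tfrac38\,\zeta|z| .
\end{align*}
Thus $w$ solves the HJB equation exactly, apart from the terminal condition. We have $|w(T,x)-g(x)|\le\sqrt{S+1}\,e^{-m/8}|x|$ and $|x|\le RU(x)/2$, which gives \eqref{res}.

Let $\psi\in\mathcal P_1$ and $\chi:=w(t)-\psi$. By \eqref{grad} at the origin, the constant gradient of $\chi$ satisfies $|\nabla\chi|\le2\|\chi\|/R$. By \eqref{loss}, $\mathcal R\le\frac94\zeta|z||\nabla\chi|$. By the previous display, either $\mathcal R=0$ or $\mathcal R\ge\frac38\zeta|z|$. In both cases
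\begin{equation}\label{gap}
\mathcal R\le\tfrac83\big(\tfrac94\big)^2\zeta\,|z|\,|\nabla\chi|^2\le54\,U(x)\|\chi\|^2/R .
\end{equation}
Since $T\le R$, this proves \eqref{curv}. Finally $\|\partial_tw\|\le R/8$ and $\partial_tw$ is Lipschitz with constant $R/2$, which gives \eqref{reg}.

\item In \eqref{Ito}, the integrand is nonnegative and vanishes for the control equal to $a_i$ on $I_i$. The terminal term is at most $e\rho U(\bar x)\le2e\rho$ in absolute value.\qedhere
\end{enumerate}
\end{proof}

\subsection{Lower bounds}

Knowing $j_i$, one can read $j_{i+1}$ inside the cap of $j_i$ during $I_i$. But $j_{i+1}$ has to be used on the earlier interval $I_{i+1}$. A forward sweep therefore gains only one key.

\begin{thm}\label{Forward}
There are absolute constants $c_0,m_0>0$ such that, for all integers $m\ge m_0$ and $1\le S\le e^{c_0m}$, the above family has the following properties.
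\begin{enumerate}
\item Consider any algorithm making at most $Q$ queries in at most $S$ forward sweeps. On some problem of the family, the probability that it returns $v(0,\bar x)$ within $1/2$ is at most $\frac12+Qe^{-c_0m}$.
\item Algorithm \ref{algo}, with $V=\mathcal P_1$ and a suitable $n$ depending only on $m$ and $S$, returns $v(0,\bar x)$ within $1/100$ with probability at least $0.99$ on every problem of the family. It uses one backward sweep and a number of queries polynomial in $m$ and $S$.
\end{enumerate}
\end{thm}

\begin{proof}
The quantities $d,T,R,L_0,C_*$ and $\mu=T^2R$ are bounded by fixed polynomials in $m$ and $S$. We can thus choose $c_0$ and $m_0$ so that
\[
\rho\le(108\,C_*^2)^{-1},\qquad800/M_0\le e^{-c_0m}.
\]
\begin{enumerate}
\item Draw the keys $j_2,\dots,j_{S+2}$ independently and uniformly. Consider a \emph{modified run} of the algorithm, with the same internal randomness. In it, a query of sweep $s$ at a time $t<T-sm$ is called \emph{early} and is answered with $f^0$; the other queries are answered with $f$. This run is stopped, with output $0$, if it attempts to exceed $Q$ queries or $S$ sweeps.

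By Lemma \ref{Family}, the answers given during sweep $s$ involve only the keys $j_0,\dots,j_{s+1}$. Within a sweep the early queries come first. So all the answers which precede an early query of sweep $s$ involve only $j_0,\dots,j_s$. Fix $p\le Q$ and $i>s$. The event that the $p$-th query is an early query of sweep $s$ with time in $[T-im,T-(i-1)m[$, and its location on that event, are therefore determined by the internal randomness and $j_0,\dots,j_s$. They are independent of $j_i$. Conditionally on that event, the query falls in the cap of $j_i$ with probability at most $800/M_0$.

For fixed $p$ these events are disjoint. Summing over $p$, we see that outside an event of probability at most $800Q/M_0$, every early query is made at a point where $f=f^0$. The true run and the modified run then coincide.

The output of the modified run is determined by the internal randomness and $j_0,\dots,j_{S+1}$. Given these,
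\[
w(0,\bar x)=-m\,(u_{j_{S+1}})_1(u_{j_{S+2}})_1
\]
is uniform on $\{-1,1\}$, by Lemma \ref{Code}. Since $2e\rho<1/2$, an output within $1/2$ of $v(0,\bar x)$ has the sign of $w(0,\bar x)$. The success probability of the true run, averaged over the keys, is thus at most $\frac12+800Q/M_0$. The same bound holds for at least one choice of the keys.

\item Take $\beta=0.01$ and $n=\lceil\max(6\ell\Gamma,108\,C_*^2\mu)\rceil$. Then $54\,C_*^2\varepsilon\le1$, and Corollary \ref{Control} gives, with probability at least $0.99$,
\[
|v_0(\bar x)-v(0,\bar x)|\le2C_*\varepsilon\,U(\bar x)\le\frac{4}{54\,C_*}\le\frac1{100}.
\]
The number of queries is at most $nN\tau$.\qedhere
\end{enumerate}
\end{proof}

We end by showing that \eqref{small}, which requires $\kappa\rho$ to be below an inverse polynomial, cannot be relaxed to $\kappa\rho\le14d$. This holds whatever the order of the queries, and even for an exponentially small residual.

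\begin{prop}\label{Threshold}
For $m\ge m_0$ there are a point $\bar x$ and a family of control problems with $d=T=R=m$, satisfying Assumption \ref{A3} with $L_0=3m$, with the following properties. Each problem has a $(\rho,\kappa,m^3)$-approximate solution for $V=\mathcal P_1$, with $\rho=\frac12me^{-m/8}$ and $\kappa\rho\le14d$. Every algorithm making at most $Q$ queries has, on some problem of the family, probability at most $\frac12+Qe^{-c_0m}$ of returning $v(0,\bar x)$ within $1/2$.
\end{prop}

\begin{proof}
Take $\sigma=I$, $g=0$, $A=\ii1{M_0}$, $r(t)=e^{-t/8}$ and $\bar x=(\sqrt m,0,\dots,0)$. Define $\vartheta_c(x)$ by \eqref{cut} with $|x|_c:=|\ip{u_c}x|$, and let
\[
b(t,x,c):=(1-\vartheta_c(x))\big(|x|u_c-x/8\big).
\]
Then $|b|\le\frac98|x|$ and $\ip bx\le0$. The problem with key $j\in A$ has running cost
\[
f(t,x,c):=r(t)\Big(\ip{b(t,x,c)-x/8}{u_c}+\mathbf 1_{c\ne j}\,\vartheta_c(x)|x|\Big).
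\]
For $w(t,x):=-r(t)\ip{u_j}x$ we find $\mathcal Q(t,x,j)=0$ and, for $c\ne j$,
\[
\mathcal Q(t,x,c)=r\Big(\ip{b-x/8}{u_c-u_j}+\vartheta_c|x|\Big)
\ge r|x|\Big(-\tfrac14+(1-\vartheta_c)\big(\tfrac34-\tfrac1{800}\big)+\vartheta_c\Big)\ge\tfrac38\,r|x| .
\]
Conditions \eqref{res} and \eqref{reg} follow. The argument leading to \eqref{gap} gives $\mathcal R\le27U\|\chi\|^2/(Rr)$, so \eqref{curv} holds with $\kappa=27e^{m/8}$. As before, $|v(0,\bar x)-w(0,\bar x)|\le2e\rho<1/2$.

Draw $j$ uniformly; then $w(0,\bar x)$ is uniform on $\{-1,1\}$. Consider the run in which the indicator $\mathbf 1_{c\ne j}$ is replaced by $1$, stopped after $Q$ queries. It is independent of $j$. It coincides with the true run unless one of its queries lies in the cap of $j$, which has probability at most $800Q/M_0$. We conclude as in Theorem \ref{Forward}.
\end{proof}

\section{Appendix}

\subsection{The size of the grid}

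\begin{lem}\label{Size}
Under Assumption \ref{A1}, the set $\mathcal X$ of Algorithm \ref{algo} always has fewer than $N$ points.
\end{lem}

\begin{proof}
At Step 1, $\det(2N\ell^2\Xi)\ge1$. Adding a new point $x$ multiplies this determinant by $1+\nu_k(x)^\top\Xi^{-1}\nu_k(x)>2$. Besides, $|\nu_k(x)|^2\le2\ell^2\Lambda^2$ by Assumption \ref{A1} and \eqref{norms}. If $\mathcal X$ reached $N$ points, the inequality of arithmetic and geometric means would give
\[
2^{N-K}\le\big(1+2N^2\ell^4\Lambda^2/K\big)^{2K}.
\]
Write $N=Kp$, so that $p\ge40\log_2(2K\ell\Lambda)\ge40$. The quantity in brackets is at most $p^2(2K\ell\Lambda)^4$. We would get $p-1\le4\log_2p+p/5$, which is false for $p\ge40$.
\end{proof}

\subsection{Gaussian vectors}

\begin{lem}\label{Gauss}
If $G\sim\mathcal N(0,P)$, then $\sup_x|P^{1/2}\varphi(x)|\le\sqrt{\pi/2}\,\omega(P)$ and $\E\|G\|^2\le4\,\omega(P)^2$. If $P\le P'$, then $\omega(P)\le\omega(P')$.
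\end{lem}

\begin{proof}
The first bound follows from $\omega(P)\ge\E|\ip{\varphi(x)}G|=\sqrt{2/\pi}\,|P^{1/2}\varphi(x)|$. It shows that $z\mapsto\|P^{1/2}z\|$ is Lipschitz with constant $\sqrt{\pi/2}\,\omega(P)$. By the Gaussian Poincar\'e inequality, $\mathrm{Var}\|G\|\le\frac\pi2\omega(P)^2$, whence the second bound. For the last claim, add to $G$ an independent vector of law $\mathcal N(0,P'-P)$ and apply Jensen's inequality.
\end{proof}

\subsection{Almost orthogonal vectors}

\begin{lem}\label{Code}
There is an absolute constant $c_1>0$ such that, for $m$ large enough, there exist $M_0\ge e^{c_1m}$ vectors $u_c\in\{\pm m^{-1/2}\}^m$, exactly half of which have a positive first coordinate, with $|\ip{u_c}{u_{c'}}|\le1/800$ for $c\ne c'$. For every matrix $Y$ with $m$ columns, fewer than $800$ indices $c$ satisfy $|Yu_c|>|Y|/20$, where $|Y|$ is the Frobenius norm.
\end{lem}

\begin{proof}
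Draw an even number $M_0$ of vectors uniformly and independently. By Hoeffding's inequality, some pair violates the constraint with probability at most $M_0^2\exp(-m/(2\cdot800^2))$. This is less than one for a suitable $M_0\ge e^{c_1m}$. Replacing some vectors by their opposites balances the first coordinates.

Suppose that $p\ge1$ indices satisfy $|Yu_c|>|Y|/20$. The Gram matrix of the corresponding vectors has operator norm at most $1+p/800$, and so has $\sum u_cu_c^\top$, the sum being over these indices. Hence
\[
\frac p{400}|Y|^2<\sum|Yu_c|^2\le\Big(1+\frac p{800}\Big)|Y|^2,
\]
that is $p<800$.
\end{proof}

\end{document}
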